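# Sharp Recall Thresholds for Black-Box Active Entity Matching

Claude

*Autonomous unpublished manuscript*

Bellare et al. [2013] learn a linear classifier for entity matching under a precision constraint by calling a black-box that minimizes class-weighted 0-1 loss. We determine how much recall any reduction to this black-box can guarantee in the worst case, if it may also query labels and must output one linear classifier.

Consider $n$ candidate pairs with $d$ features, of which $p$ are duplicates. Suppose some linear classifier has recall at least $r$ and meets the precision constraint with a fixed margin. We give closed forms for two thresholds $R_1\le R_2<r$. For a fixed target recall below $R_1$, one call and $O(d)$ additional labels suffice. Strictly between $R_1$ and $R_2$, the number of additional labels is $2^{\Theta(d)}$. Strictly between $R_2$ and $r$, it is $\Theta(n/p)$ in every fixed dimension $d\ge3$. The lower bounds hold even when the black-box is exact and its calls are free and unlimited. Both thresholds exceed the best guarantee of any method that returns one of the black-box's answers, as convex hull search does.

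**Additional Key Words and Phrases:** entity matching, active learning, black-box reductions, lower bounds

## 1. INTRODUCTION

In entity matching, a classifier decides which pairs of records are duplicates. Duplicates are rare, so a natural goal is high recall subject to precision at least $\tau$. Their rarity also makes training expensive. If $p$ of $n$ pairs are duplicates, random sampling spends about $n/p$ labels for each duplicate it finds.

Bellare et al. [2013] leave this difficulty to a black-box active learner that minimizes a weighted sum of false negatives and false positives. Their ConvexHull algorithm searches over the weight with $O(\log n)$ calls and returns one of the answers. They observe that further calls would not produce a better answer. This leaves two questions. How much recall does the approach guarantee? And how much more could a reduction guarantee by also using the feature vectors and a few labels of its own?

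We answer both. Suppose that some linear classifier $h^*$ has recall at least $r$ and uses at most a fraction $t<1$ of the false positives that the precision constraint allows it. Define

$$\psi(e)=\frac{r(1-t)(1-e)}{1-e-tr},\qquad e^*=\frac{1-\sqrt{1-4tr(1-r)}}{2},$$

$$R_0=\psi(0),\quad R_1=\psi\big(\min\{e^*,(1-\tau)(1-t)r\}\big),\quad R_2=\psi\big(\min\{e^*,(1-t)r\}\big).$$

A reduction must output one linear classifier with precision at least $\tau$ and recall at least $\rho$. For constant $\tau,r,t,\rho$, Table I gives the worst-case number of labels it needs beyond those used inside the black-box.

| Target recall | Sufficient | Necessary, with unlimited calls |
|---|---|---|
| $\rho\le R_0$ | no labels, one call | |
| $R_0<\rho<R_1$ | $O(d)$, one call | |
| $R_1<\rho<R_2$ | $2^{O(d)}$, one call | $2^{\Omega(d)}$ |
| $R_2<\rho<r$ | $O(dn/p)$, no calls | $\Omega(n/p)$, for $d\ge3$ |

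*Table I: Additional labels as a function of the target recall.*

For example, let $\tau=0.9$, and let $h^*$ have precision $0.91$ and recall $0.9$. Then $R_0\approx0.497$, $R_1\approx0.518$ and $R_2\approx0.812$. Convex hull search cannot guarantee recall $0.50$. One call and a number of labels independent of $n$ guarantee $0.81$. For recall $0.82$ in fixed dimension $d\ge3$, the black-box saves at most a constant factor over random sampling.

**Contributions and Outline:**

- We show that $R_0$ is the exact limit of methods that return an answer of the black-box (Sec. 3.1). The same example shows that the optimal classifier can lie strictly inside the convex hull, contrary to Theorem 3.2 of [Bellare et al. 2013].
- We give two one-call algorithms that approach $R_1$ and $R_2$ (Secs. 3.2 and 3.3).
- Our main result is that both thresholds are sharp (Sec. 4). In particular, if no precision margin is promised, guaranteeing any constant recall can take $\Omega(n)$ labels, even when $d=3$ and the optimal recall is at least $0.99$.

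Sec. 2 sets up the model, Sec. 5 discusses earlier work, and Sec. 6 concludes.

## 2. BACKGROUND

### 2.1. Notation

The *pool* $X$ consists of $n$ pairs, each with a known feature vector in $\mathbb R^d$ and a hidden label. Different pairs may have the same vector. There are $p\ge1$ positives (duplicates). A *classifier* is a set $h=\{x\in X: w\cdot x\ge0\}$ with $w\in\mathbb R^d$, and $H$ is the set of classifiers.

For any $h\subseteq X$, let $\mathrm{tp}(h)$ and $\mathrm{fp}(h)$ count the positives and negatives in $h$, and let $\mathrm{fn}(h)=p-\mathrm{tp}(h)$. The recall of $h$ is $\mathrm{tp}(h)/p$. Put $\epsilon=(1-\tau)/\tau$. We call $h$ *feasible* if $\mathrm{tp}(h)\ge\tau|h|$, or equivalently $\mathrm{fp}(h)\le\epsilon\,\mathrm{tp}(h)$.

**PROBLEM 1 (GAPRECALL).** *Fix $\tau,r,t\in(0,1)$ and $\rho\in(0,r)$. It is promised that some $h^*\in H$ satisfies*
$$\mathrm{tp}(h^*)\ge rp,\qquad \mathrm{fp}(h^*)\le t\epsilon\,\mathrm{tp}(h^*).$$
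*Find a feasible $h\in H$ with $\mathrm{tp}(h)\ge\rho p$.*

Constants in asymptotic notation depend only on $\tau,r,t,\rho$.

### 2.2. Reductions

The black-box solves the same problem as the one called by ConvexHull.

**PROBLEM 2 (01-LOSSWEIGHTED).** *Given $\alpha\in[0,1]$, find $h\in H$ minimizing $\alpha\,\mathrm{fn}(h)+(1-\alpha)\,\mathrm{fp}(h)$ on $X$.*

A *reduction* is a randomized algorithm that sees the feature vectors, calls a black-box for Problem 2, and queries labels. It must solve Problem 1 with probability at least $2/3$, for every input satisfying the promise and every correct black-box. Its *cost* is the expected number of labels it queries itself. We do not restrict running time. Our algorithms are not told $p$, and our lower bounds hold even if $p$ is known.

**Thresholds.** Write $\kappa_1=\tau+(1-\tau)t$ and $\kappa_2=t$. For $j=1,2$, put $e_j=\min\{e^*,(1-\kappa_j)r\}$, so that $R_j=\psi(e_j)$.

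The function $\psi$ is continuous and strictly increasing on $[0,1-r]$, with $\psi(1-r)=r$. The number $e^*$ is the smaller root of $e(1-e)=tr(1-r)$, so $0<e^*<\min\{r,1-r\}$. Hence $R_0<R_1\le R_2<r$. The identity
$$(r-e-\psi(e))(1-e-tr)=tr(1-r)-e(1-e)$$
gives
$$\psi(e)<r-e\ \text{ for } 0\le e<e^*,\qquad \psi(e^*)=r-e^*.\tag{1}$$
The promise also gives
$$\tau|h^*|\le\tau(1+t\epsilon)\,\mathrm{tp}(h^*)=\kappa_1\,\mathrm{tp}(h^*).\tag{2}$$

**Sampling.** The class $H$ has VC dimension at most $d$. We use the following standard bound.

**THEOREM 2.1** ([Talagrand 1994; Li et al. 2001]). *There is an absolute constant $C$ with the following property. Take any distribution on a finite set, any family of subsets of VC dimension at most $d$, where $d\ge1$, and any $\xi\in(0,1)$. With probability at least $0.9$, in a sample of at least $Cd/\xi^2$ independent draws, every set in the family has frequency within $\xi$ of its probability.*

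## 3. OUR LEARNING ALGORITHMS

The algorithms that use the black-box make a single call. For $e\in[0,1-r)$, set
$$s=\frac{1-e-r}{1-e-tr}\in(0,1),\qquad V(h)=\mathrm{tp}(h)-\frac s\epsilon\,\mathrm{fp}(h).$$
The *call at $e$* uses $\alpha=\epsilon/(\epsilon+s)$, and so returns a maximizer $g$ of $V$. Substitution shows that $r(1-st)=(1-e)(1-s)=\psi(e)$. Since $V(h^*)\ge(1-st)\,\mathrm{tp}(h^*)$,
$$\max_{h\in H}V(h)\ \ge\ \psi(e)p=(1-e)(1-s)p.\tag{3}$$

### 3.1. Returning an Answer of the Black-Box

**THEOREM 3.1.** *If $\rho\le R_0$, the answer to the call at $e=0$ solves GAPRECALL. If $\rho>R_0$, there is an instance with $d=2$ on which no solution of Problem 2, for any $\alpha$, solves GAPRECALL.*

**PROOF.** At $e=0$, inequality (3) gives $\mathrm{tp}(g)\ge R_0p$. It also gives $(s/\epsilon)\,\mathrm{fp}(g)\le\mathrm{tp}(g)-(1-s)p\le s\,\mathrm{tp}(g)$, so $g$ is feasible.

For the converse, choose a rational $a\in(R_0,\rho)$. The inequality $a>R_0$ is equivalent to $tr>(r-a)/(1-a)$. We can therefore choose rationals $r'\ge r$, $\phi\le t\epsilon r$ and $\Phi>\epsilon$, each close enough to its bound that $r'<1$ and
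$$\phi>\Phi\,\frac{r'-a}{1-a}.\tag{4}$$
Place six groups of pairs at $(1,1),\dots,(6,1)$. Their labels alternate, starting with positive. Their sizes are $p$ times
$$a,\quad \phi,\quad r'-a,\quad \Phi-\phi,\quad 1-r',\quad \Phi,$$
where $p$ is a common denominator.

Every classifier is a prefix or a suffix of this sequence. Nonempty suffixes, and prefixes of length at least four, contain at least $\Phi p>\epsilon p$ negatives and are infeasible. Prefixes of length at most two have recall below $\rho$. The prefix of length three satisfies the promise and is the only solution.

By (4), some convex combination of the prefixes of lengths one and five has the same $\mathrm{tp}$ as this solution and smaller $\mathrm{fp}$. So the solution is not optimal for any $\alpha<1$. For $\alpha=1$, the prefix of length five is better. □

In this example the feasible classifier of maximum recall lies, in the $(\mathrm{tp},\mathrm{fp})$ plane, in the interior of the triangle formed by the prefixes of lengths one, four and five. A Pareto-optimal classifier thus need not lie on the boundary of the convex hull, which the proof of Theorem 3.2 in [Bellare et al. 2013] requires.

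### 3.2. The SampleInside Algorithm

To pass $R_0$, we make the call at some $e>0$. The answer may now be infeasible. In that case, however, it is a set of size $O(p)$ that contains all but about $ep$ of the positives.

**LEMMA 3.2.** *Let $j\in\{1,2\}$ and $\rho<R_j$. There are constants $e,\eta\in(0,1)$ and $K\ge2+\epsilon$ such that the answer $g$ to the call at $e$ has $\rho p\le|g|\le Kp$ and satisfies at least one of*

*(i)* $\mathrm{tp}(g)\ge\max\{\tau|g|,\ \rho p\}+\eta p$;

*(ii)* $\mathrm{tp}(g\cap h^*)\ge\max\{\kappa_j\,\mathrm{tp}(h^*),\ \rho p\}+\eta p$.

*This remains true if $g$ maximizes $V$ only to within $\eta p$.*

**PROOF.** Choose $e\in(0,e_j)$ with $\psi(e)>\rho$. Then $(1-\kappa_j)r>e$, and $r-e>\rho$ by (1). Put $c=\big(1+\frac{s}{1-\tau}\big)/(1-s)$ and $K=2+\epsilon/s$. Choose $\eta>0$ so small that
$$\psi(e)\ge\rho+2\eta,\qquad r-e-c\eta\ge\rho+\eta,\qquad(1-\kappa_j)r-e-c\eta\ge\eta .$$

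By (3), $\mathrm{tp}(g)\ge V(g)\ge(\psi(e)-\eta)p\ge(\rho+\eta)p$. Since $V(g)\ge0$, we also have $\mathrm{fp}(g)\le\epsilon p/s$. This proves the bounds on $|g|$.

Suppose (i) fails. Then $\mathrm{tp}(g)<\tau|g|+\eta p$, that is, $\mathrm{fp}(g)>\epsilon\,\mathrm{tp}(g)-\eta p/\tau$. Hence
$$\big((1-e)(1-s)-\eta\big)p\le V(g)<(1-s)\,\mathrm{tp}(g)+\frac{s\eta p}{1-\tau},$$
and so $\mathrm{fn}(g)<(e+c\eta)p$. It follows that $\mathrm{tp}(g\cap h^*)\ge\mathrm{tp}(h^*)-(e+c\eta)p$. Now (ii) follows from $\mathrm{tp}(h^*)\ge rp$ and the choice of $\eta$. □

**Selection.** The remaining algorithms end in the same way. They compute a number $u(h)$ for each candidate $h$. Among the candidates with $u(h)\ge\tau|h|$, they *select* one with the largest $u(h)$. The output solves GAPRECALL whenever

**(S)** $u(h)\le\mathrm{tp}(h)$ for every candidate, and $u(h)\ge\max\{\tau|h|,\rho p\}$ for some candidate.

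> **ALGORITHM 1: SampleInside**
> 1. Obtain $g$ from Lemma 3.2 with $j=1$, and set $\xi=\eta/(2K)$.
> 2. Label $\lceil Cd/\xi^2\rceil$ independent uniform draws from $g$.
> 3. For each $h\in H$, let $\hat\mu(h)$ be the fraction of draws that are positive and lie in $h$. Set $u(h)=(\hat\mu(h)-\xi)|g|$.
> 4. Select from $H$.

**THEOREM 3.3.** *If $\rho<R_1$, SampleInside solves GAPRECALL with one call and $O(d)$ labels.*

**PROOF.** By Theorem 2.1, with probability at least $0.9$ every $h\in H$ satisfies
$$\mathrm{tp}(g\cap h)-\eta p\le u(h)\le\mathrm{tp}(g\cap h).$$
In case (i) of Lemma 3.2, the candidate $g$ establishes (S). In case (ii), the candidate $h^*$ does so, by (2). □

### 3.3. The ListAndTest Algorithm

SampleInside treats every pair outside $g$ as negative. A positive in $h^*\setminus g$ is therefore charged twice, once as a lost true positive and once as a false positive. We avoid the second charge by testing candidates individually. This needs a list of candidates whose length does not depend on $n$.

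**LEMMA 3.4.** *Let $g\subseteq X$ be nonempty, $\theta\in(0,1)$ and $\Gamma\ge1$. Without querying labels, one can draw a list $\mathcal L\subseteq H$ of size at most $(3+300(\Gamma+1)/\theta)^d$ with the following property. For each fixed $h^*\in H$ with $|h^*|\le\Gamma|g|$, with probability at least $0.8$ some $h\in\mathcal L$ has*
$$|h\setminus h^*|+|(g\cap h^*)\setminus h|\le\theta|g|.\tag{5}$$

The proof combines the sampling argument of [Clarkson 1995; Gärtner and Welzl 2001] with the counting argument of [Clarkson and Shor 1989; Matoušek 1995].

**PROOF.** For a solvable finite system $T$ of non-strict linear inequalities in $w\in\mathbb R^d$, let $w(T)$ be its unique solution of minimum norm. By the optimality conditions, $w(T)$ is a nonnegative combination of the inward normals of tight constraints. By Carathéodory's theorem, at most $d$ of them are needed. So $T$ has a *basis*: a subsystem $T'$ of at most $d$ constraints with $w(T')=w(T)$.

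*Construction.* Create a constraint $w\cdot x\ge0$ for each pair $x\in g$, and a constraint $w\cdot x\le-1$ for each pair $x\in X$. Form $\Sigma$ by keeping each constraint independently with probability $q=\min\{1,10d/(\theta|g|)\}$. Put $k=100d(\Gamma+1)/\theta$. The list consists of all vectors $w(T)$, for solvable $T\subseteq\Sigma$, that violate at most $k$ constraints of $\Sigma$.

*Size.* Fix $\Sigma$, and subsample it at rate $a=d/(d+k)$. For a listed vector $w$, consider the event that the subsample contains a fixed basis for $w$ and no constraint violated by $w$. Its probability is at least $a^d(1-a)^k\ge(a/3)^d$. On this event, $w$ is the minimum-norm solution of the subsample. The events for distinct vectors are therefore disjoint, and $|\mathcal L|\le(3/a)^d$, as claimed.

*Accuracy.* Call a constraint *true* if it is $w\cdot x\ge0$ with $x\in g\cap h^*$, or $w\cdot x\le-1$ with $x\notin h^*$. A large multiple of a weight vector of $h^*$ satisfies all true constraints. There are at most $|g|+|h^*|\le(\Gamma+1)|g|$ other constraints. By Markov's inequality, with probability at least $0.9$ at most $k$ of those lie in $\Sigma$. In that case $w(T)$ is listed, where $T$ is the set of true constraints in $\Sigma$.

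Let $v$ be the number of true constraints violated by $w(T)$. For a true constraint $c$, the event $c\in T$ is independent of $T\setminus\{c\}$. Summing over true $c$ gives
$$\mathbb E\,v=\frac{1-q}{q}\;\mathbb E\,\big|\{c\in T: w(T\setminus\{c\})\text{ violates }c\}\big|.$$
A constraint counted on the right belongs to every basis of $T$, so there are at most $d$ of them. Thus $\mathbb E\,v\le d(1-q)/q\le\theta|g|/10$, and $v\le\theta|g|$ with probability at least $0.9$. For the classifier $h$ defined by $w(T)$, each pair counted in (5) gives a distinct violated true constraint. □

> **ALGORITHM 2: ListAndTest**
> 1. Obtain $g$ from Lemma 3.2 with $j=2$. Set $\zeta=(1-\tau)\eta/2$ and $\xi=\zeta/(2K)$.
> 2. Draw $\mathcal L$ by Lemma 3.4 with $\theta=\zeta/K$ and $\Gamma=K/\rho$. Add $g$ to it and discard the empty classifier.
> 3. For each $h\in\mathcal L$, label $\lceil\ln(20|\mathcal L|)/(2\xi^2)\rceil$ independent uniform draws from $h$. If a fraction $\hat\mu(h)$ are positive, set $u(h)=(\hat\mu(h)-\xi)|h|$.
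> 4. Select from $\mathcal L$.

**THEOREM 3.5.** *If $\rho<R_2$, ListAndTest solves GAPRECALL with one call and $2^{O(d)}$ labels.*

**PROOF.** The label bound follows from $|\mathcal L|=2^{O(d)}$. By Hoeffding's inequality, with probability at least $0.9$ every candidate has $\mathrm{tp}(h)-2\xi|h|\le u(h)\le\mathrm{tp}(h)$. For (S) it then suffices that some candidate satisfies
$$|h|\le Kp,\qquad \mathrm{tp}(h)\ge\max\{\tau|h|,\rho p\}+\zeta p.\tag{6}$$

In case (i) of Lemma 3.2, $g$ satisfies (6).

In case (ii), note that $|h^*|\le(1+\epsilon)p\le\Gamma|g|$ and $\theta|g|\le\zeta p$. With probability at least $0.8$, some $h\in\mathcal L$ satisfies (5). This $h$ has $|h|\le|h^*|+\zeta p\le Kp$, and
$$\mathrm{tp}(h)\ge\max\{t\,\mathrm{tp}(h^*),\rho p\}+(\eta-\zeta)p,\qquad \mathrm{fp}(h)\le t\epsilon\,\mathrm{tp}(h^*)+\zeta p.$$
Since $\eta\ge2\zeta$, we get $\mathrm{tp}(h)\ge(\rho+\zeta)p$. Since $\tau\epsilon=1-\tau$, we also get
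$$\mathrm{tp}(h)-\tau|h|=(1-\tau)\,\mathrm{tp}(h)-\tau\,\mathrm{fp}(h)\ge\big((1-\tau)\eta-\zeta\big)p=\zeta p .$$
So (6) holds, and the algorithm succeeds with probability at least $0.7$. □

### 3.4. Sampling Without the Black-Box

For comparison, we record the cost of passive sampling.

**THEOREM 3.6.** *For every $\rho<r$, GAPRECALL can be solved with no calls at cost $O(dn/p)$.*

**PROOF.** Let $\xi=\frac18\min\{(1-\kappa_1)r,\ r-\rho\}$. Label uniform draws from $X$ until $m=\lceil C'd/\xi^2\rceil$ of them are positive, where $C'$ is a large absolute constant. The number $T$ of draws has mean $mn/p$ and variance at most $m(n/p)^2$.

Put $\hat p=mn/T$, and let $\hat\mu(h)$ be the fraction of the positive draws that lie in $h$. By Chebyshev's inequality and Theorem 2.1, with probability at least $0.8$ we have $|\hat p-p|\le\xi p$ and $|\hat\mu(h)-\mathrm{tp}(h)/p|\le\xi$ for all $h\in H$. Then $u(h)=\hat p\,(\hat\mu(h)-4\xi)$ lies in $[\mathrm{tp}(h)-8\xi p,\ \mathrm{tp}(h)]$. By (2), the candidate $h^*$ establishes (S), so we select from $H$. □

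## 4. OUR LOWER BOUNDS

We hide a fraction $e$ of the positives in one of $M$ clusters. Every solution of GAPRECALL will contain that cluster. At the same time, for every $\alpha$, one answer of the black-box will be optimal wherever the cluster is. This must hold even for $\alpha$ near $1$, when the answer contains every positive. We first state conditions that achieve both properties, and then realize them in two ways.

### 4.1. Hard Pools

The thresholds enter through the choice of group sizes.

**LEMMA 4.1.** *Let $j\in\{1,2\}$ and $R_j<\rho<r$. There are positive rationals $a_1,a_2,a_3,a_4,e,\phi,\Phi$ with $a_1+a_2+a_3+a_4+e=1$ such that*

- **(P1)** $a_1+a_2+e\ge r$ and $\phi\le t\epsilon(a_1+a_2+e)$;
- **(P2)** $a_1<\rho$, $\ \Phi>\phi$, and $\Phi>\epsilon(a_1+a_2+a_3)$;
- **(P3)** $e<a_3$ and $\phi>\Phi\,(a_2+e)/(a_2+a_3)$;
- **(P4)** $a_1+a_2<\rho$ or $\phi_j>\epsilon(a_1+a_2)$, where $\phi_1=\phi+e$ and $\phi_2=\phi$.

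**PROOF.** First choose $e\in(0,e^*)$ with
$$\psi(e)<\rho,\qquad r-e<\max\{\rho,\kappa_jr\}.$$
If $(1-\kappa_j)r<e^*$, any $e$ slightly above $(1-\kappa_j)r$ works. Otherwise $R_j=r-e^*$ by (1), and any $e$ slightly below $e^*$ works.

By (1), we can choose $a_1$ with $\psi(e)<a_1<\min\{\rho,r-e\}$. Set provisionally
$$a_2=r-e-a_1,\quad a_3=1-r,\quad a_4=0,\quad\phi=t\epsilon r,\quad\Phi=\epsilon(1-e).$$
Since $e<1-r$, we have $e<a_3$ and $\Phi>\phi$. The second part of (P3) reads $tr(1-e-a_1)>(1-e)(r-a_1)$, which is equivalent to $a_1>\psi(e)$. The inequality $\phi_j>\epsilon(r-e)$ is equivalent to $r-e<\kappa_jr$, so (P4) holds. Both parts of (P1), and the last part of (P2), hold with equality.

Now move a small amount from $a_3$ to each of $a_2$ and $a_4$. The three equalities become strict in the required direction, and the strict inequalities persist. Finally, pass to nearby rationals with the same sum. □

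A *site* is a group of pairs with a common feature vector. A classifier contains either all of a site or none of it. Take $p$ so that the following sizes are integers. Our pools consist of:

- sites $A_1,\dots,A_4$, of sizes $a_1p,\dots,a_4p$;
- *clusters* $Q_1,\dots,Q_M$, which are sites of size $ep$;
- some *light* sites;
- one *gate* site of size $W=\lceil S/\delta+\epsilon p\rceil$, where $S$ is the total size of the sites above and $\delta=\min_k a_k$;
- some *wall* sites, each of size at least $S+W$.

In the labeling $y_0$, exactly $A_1,\dots,A_4$ are positive. For $1\le i\le M$, the labeling $y_i$ makes $Q_i$ positive as well, and so has $p$ positives.

Let $Z$ be the pool without its walls, and let $\ell(h)$ count the light pairs in $h$. Call a classifier *small* if it contains neither the gate nor a wall.

*Definition 4.2.* Such a pool is *hard* if the following conditions hold.

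- **(C1)** $Z$ is a classifier. There are small classifiers $g_1$, $g_2$ and $h_1,\dots,h_M$ whose non-light parts are $A_1$, $\ A_1\cup A_2\cup A_3$, and $A_1\cup A_2\cup Q_i$ respectively. They have $\ell(g_1)=0$, $\ \ell(g_2)=\Phi p$ and $\ell(h_i)=\phi p$.
- **(C2)** A classifier that contains $A_1,\dots,A_4$ and no wall equals $Z$.
- **(C3)** A small classifier $h$ that contains a cluster misses $A_3$ and $A_4$, and has $\ell(h)\ge\phi p$.
- **(C4)** Under $y_0$, every small classifier is infeasible or has $\mathrm{tp}<\rho p$.

By (C1) and (P1), each $y_i$ with $i\ge1$ satisfies the promise, with $h^*=h_i$.

**LEMMA 4.3.** *On a hard pool, for every $\alpha\in[0,1]$ there is one classifier that solves Problem 2 under all of $y_1,\dots,y_M$.*

**PROOF.** Let $\sigma_i(h)$ be the value of $\alpha\,\mathrm{tp}(h)-(1-\alpha)\,\mathrm{fp}(h)$ under $y_i$. Problem 2 asks for a maximizer of $\sigma_i$. Put $U=\max_h\sigma_0(h)$ and $U'=\sigma_i(Z)$. The latter is the same for all $i\ge1$. We claim that
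$$\sigma_i(h)\le\max\{U,U'\}\quad\text{for all }h\in H\text{ and }i\ge1.$$

If $h$ misses $Q_i$, then $\sigma_i(h)=\sigma_0(h)\le U$. This covers $g_1$ and $g_2$. Now let $h\supseteq Q_i$ with $h\ne Z$, and count under $y_i$. It suffices to find a convex combination of $g_1,g_2,Z$ with at least $\mathrm{tp}(h)$ true positives and at most $\mathrm{fp}(h)$ false positives.

- If $h$ contains a wall, then $\mathrm{fp}(h)\ge|Z|$. So $Z$ itself works.
- If $h$ contains the gate and no wall, it misses some $A_k$ by (C2). Hence $\mathrm{tp}(h)\le(1-\delta)p$ and $\mathrm{fp}(h)\ge W\ge(1-\delta)(S+W)$. Put weight $\delta$ on $g_1$ and weight $1-\delta$ on $Z$.
- If $h$ is small, (C3) gives $\mathrm{tp}(h)\le(a_1+a_2+e)p$ and $\mathrm{fp}(h)\ge\phi p$. Put weight $(a_2+e)/(a_2+a_3)$ on $g_2$ and the rest on $g_1$. This works by (P3).

This proves the claim. If $U'\ge U$, then $Z$ is optimal for every $i$. Otherwise any fixed maximizer of $\sigma_0$ is optimal for every $i$, because $\sigma_i\ge\sigma_0$. □

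**LEMMA 4.4.** *On a hard pool, there is a correct black-box with which every reduction has cost at least $M/9-(1+\epsilon)/(3e)$ under some $y_i$, $i\ge1$.*

**PROOF.** Let the black-box give the answers of Lemma 4.3, which do not depend on $i$.

Under $y_i$, every solution of GAPRECALL contains $Q_i$. Indeed, a classifier that is not small has more than $\epsilon p$ false positives. A small one that misses $Q_i$ has the same counts as under $y_0$, and fails by (C4). A solution also has at most $(1+\epsilon)p$ pairs. Any one classifier is therefore a solution for at most $(1+\epsilon)/e$ values of $i$.

Suppose the cost is at most $N$ under every $y_i$. Stop the reduction if it tries to exceed $3N$ labels. By Markov's inequality, it still succeeds with probability at least $1/3$.

Fix its random choices, and run it with this black-box and the labels $y_0$. The run queries at most $3N$ clusters. For every other cluster $Q_i$, the run under $y_i$ is identical. So these random choices succeed for at most $3N+(1+\epsilon)/e$ values of $i$. Averaging gives $M/3\le3N+(1+\epsilon)/e$. □

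### 4.2. Above $R_2$: A Planar Construction

**THEOREM 4.5.** *Let $R_2<\rho<r$. There are constants $p_0,C_0$ with the following property. For every $d\ge3$, every multiple $p$ of $p_0$ and every $n\ge C_0p$, every reduction has cost $\Omega(n/p)$ on some instance with these values of $d,n,p$.*

**PROOF.** Use Lemma 4.1 with $j=2$, and let $p_0$ be a common denominator. Represent a point $(x,y)$ of the plane by $(x,y,1,0,\dots,0)$. The classifiers are then given by closed halfplanes, the whole plane and the empty set. Each of these regions is convex and has a convex complement. Place the sites as follows, with $u_i=i/(10M)$.

| Site | Position |
|---|---|
| $A_1,\ A_2,\ A_3,\ A_4$ | $(-1,0),\ (1,0),\ (10,0),\ (2,5)$ |
| light site $N_1$, of size $\phi p$ | $(0,0)$ |
| light site $N_2$, of size $(\Phi-\phi)p$ | $(9,0)$ |
| cluster $Q_i$ | $(1+u_i,\ 2-u_i+u_i^2)$ |
| gate $G$ | $(4,1)$ |
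| walls $B_1,\ B_2$ | $(11,0),\ (0,8)$ |

All clusters lie in $[1,1.1]\times[1.9,2]$.

*(C1).* Take
$$Z:\ 5x+7y\le52,\qquad g_1:\ x\le-1,\qquad g_2:\ x+20y\le10,$$
$$h_i:\ (1-2u_i)x+y\le3-2u_i-u_i^2 .$$
At $Q_m$, the left side of the last inequality exceeds the right side by $(u_m-u_i)^2$. So $h_i$ contains $Q_i$ and no other cluster. The remaining memberships follow by substitution.

*(C2).* The triangle $A_1A_3A_4$ is given by $y\ge0$, $\ 3y\le5(x+1)$ and $5x+8y\le50$. It contains every site except the walls.

*(C3).* Let $h$ be small. We use three containments.

- $A_4$ lies in the triangle $GB_1B_2$, given by $x+7y\ge11$, $\ 7x+4y\ge32$ and $8x+11y\le88$. So $h$ misses $A_4$.
- Each cluster lies in the triangle $N_1GB_2$, given by $0\le x\le4y$ and $7x+4y\le32$. So if $h$ contains a cluster, it contains $N_1$.
- $G$ lies in the triangle $N_1Q_iA_3$. Indeed, $N_1$ is the origin, and for $Q_i=(x,y)$ we have $G=\frac1yQ_i+\frac{4-x/y}{10}A_3$. These coefficients are positive and sum to less than $1$. So if $h$ contains $Q_i$ and $N_1$, it misses $A_3$.

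*(C4).* A small classifier $h$ misses $A_4$, as just shown. It also misses $B_1$, so it meets the collinear sequence $A_1,N_1,A_2,N_2,A_3$ in a prefix. If it contains $A_3$, then $\mathrm{fp}(h)\ge\Phi p$, and it is infeasible by (P2). If it contains $A_2$ but not $A_3$, then $\mathrm{tp}(h)=(a_1+a_2)p$ and $\mathrm{fp}(h)\ge\phi p$, and (P4) applies. Otherwise $\mathrm{tp}(h)\le a_1p<\rho p$.

The pool is therefore hard. With walls of minimum size, it has $3(S+W)\le C_1Mp$ pairs for a constant $C_1$. Take $M=\lfloor n/(C_1p)\rfloor$, and enlarge one wall to reach exactly $n$ pairs. For a large enough $C_0$, Lemma 4.4 gives the bound. □

### 4.3. Above $R_1$: A High-Dimensional Construction

In the planar pool, a classifier can contain $A_2$ while paying for only $\phi p$ negatives. We now force it to pay for a whole cluster as well, unless it is already infeasible. This makes the double charge of SampleInside unavoidable.

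**THEOREM 4.6.** *Let $R_1<\rho<r$. For every sufficiently large $d$, there is a pool in $\mathbb R^d$ on which every reduction has worst-case cost $2^{\Omega(d)}$.*

**PROOF.** Use Lemma 4.1 with $j=1$. Fix an integer $L>2\epsilon/\phi$, and put
$$\gamma=\frac1{10L},\quad k=\Big\lfloor\frac{d-3}{20L}\Big\rfloor,\quad D=20Lk,\quad M=\lfloor\exp(\gamma^2k/4)\rfloor,\quad\xi=\frac\gamma{2M}.$$

Two random words of length $k$ over $20L$ letters agree in more than $\gamma k$ places with probability at most $\exp(-\gamma^2k/2)$, by Hoeffding's inequality. View a word as a set of (position, letter) pairs. A union bound then gives $k$-element sets $E_1,\dots,E_M\subseteq\{1,\dots,D\}$ whose pairwise intersections have size at most $\gamma k$.

*Sites.* Write $v=(u,\beta,z)\in\mathbb R^D\times\mathbb R\times\mathbb R$ and $\Lambda=\frac1k\sum_mu_m$. We specify a site by an inequality $c\cdot v\ge c_0$, and give it the feature vector $(c,-c_0)\in\mathbb R^{D+3}$. Any remaining coordinates of $\mathbb R^d$ are zero. The classifier with weights $(v,1)$ contains the site exactly when the inequality holds.

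| Site | Inequality |
|---|---|
| $A_1$ | $0\ge-1$ |
| $A_2$ | $\Lambda+\beta+z\ge0.9$ |
| $A_3$ | $\beta+z\ge1-\gamma$ |
| $A_4$ | $z\ge1-\gamma/2$ |
| light site $N_0$, of size $\Phi p$ | $\beta+z\ge0.1$ |
| light sites $N_m$ for $1\le m\le D$, of size $\phi p/k$ | $u_m+z\ge\xi$ |
| cluster $Q_i$ | $\frac1k\sum_{m\in E_i}u_m+z\ge2\gamma$ |
| gate | $z\ge\xi$ |

*Walls.* Let $\Pi$ be the convex hull of $(0,0,0)$, $(0,1,0)$, $(0,0,1)$ and the points $(\mathbf 1_{E_i},0,0)$.

For a set $I$ of the sites in the table, let $K_I$ be the closed set of $v$ with $c\cdot v\ge c_0$ for the sites in $I$ and $c\cdot v\le c_0$ for the others. There are finitely many such sets, and $\Pi$ is compact. So for small $\omega>0$, the open polytope $\Pi'=\Pi+(-\omega,\omega)^{D+2}$ meets only those $K_I$ that $\Pi$ meets.

Put a wall at $(c,-c_0)$ for each of the finitely many inequalities $c\cdot v<c_0$ defining $\Pi'$. Put one more at $(0,-1)$. The weight vectors that exclude every wall are exactly the positive multiples of $(v',1)$ with $v'\in\Pi'$. Hence every classifier $h$ without a wall has a point $v\in\Pi$ such that

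**(∗)** every site in $h$ satisfies its inequality at $v$, and every site of the table whose inequality is strict at $v$ lies in $h$.

Write this $v$ as a convex combination of the points defining $\Pi$, with weight $\lambda_i$ on $(\mathbf 1_{E_i},0,0)$. Then $\Lambda=\sum_i\lambda_i$ and $\Lambda+\beta+z\le1$. By (∗), if $\lambda_i>\xi$ then $h$ contains $N_m$ for all $m\in E_i$. If $\lambda_i>2\gamma$, it also contains $Q_i$.

*(C1).* The points $(0,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(\mathbf 1_{E_i},0,0)$ give $g_1$, $g_2$, $Z$ and $h_i$. The bound on intersections keeps the other clusters out of $h_i$.

*(C2).* If $h$ contains $A_4$ and no wall, then $z\ge1-\gamma/2$. Every other inequality in the table is then strict, so $h=Z$.

*(C3).* A small $h$ has $z\le\xi$, so it misses $A_4$. If it contains a cluster, then $\Lambda\ge2\gamma-\xi>\gamma$. Thus $\beta+z<1-\gamma$, and $h$ misses $A_3$. Also, some $\lambda_i$ exceeds $\gamma/M>\xi$, so $\ell(h)\ge\phi p$.

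*(C4).* Let $h$ be small, and count under $y_0$. If $h$ contains $N_0$, it is infeasible by (P2). Otherwise $\beta+z\le0.1$, so $h$ misses $A_3$. If it misses $A_2$ too, then $\mathrm{tp}(h)\le a_1p<\rho p$.

In the remaining case, $\mathrm{tp}(h)=(a_1+a_2)p$ and $\Lambda\ge0.8$. Let $J=\{i:\lambda_i>\xi\}$. Then $\sum_{i\in J}\lambda_i\ge0.8-M\xi>1/2$.

- Suppose $|J|\ge L$. Any $L$ of the sets $E_i$ cover at least $Lk-\binom L2\gamma k\ge Lk/2$ elements. So $\mathrm{fp}(h)\ge L\phi p/2>\epsilon p$, and $h$ is infeasible.
- Suppose $|J|<L$. Then some $\lambda_i$ exceeds $1/(2L)>2\gamma$. So $h$ contains $Q_i$ and at least $\phi p$ light pairs. Hence $\mathrm{fp}(h)\ge(\phi+e)p$, and (P4) applies.

The pool is hard and $M=2^{\Omega(d)}$. Lemma 4.4 completes the proof. □

### 4.4. Overall Result

**THEOREM 4.7.** *Fix $\tau,r,t\in(0,1)$ and $\rho\in(0,r)$. The optimal worst-case cost of a reduction from GAPRECALL to 01-LOSSWEIGHTED is:*

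1. *zero if $\rho\le R_0$, and $O(d)$ if $\rho<R_1$;*
2. *$2^{\Theta(d)}$ if $R_1<\rho<R_2$, where the worst case is over all pools in $\mathbb R^d$;*
3. *between $\Omega(n/p)$ and $O(dn/p)$ if $\rho>R_2$, for $d\ge3$ and $n,p$ as in Theorem 4.5.*

*The upper bounds use at most one call. The lower bounds allow any number of calls.*

**PROOF.** Part 1 follows from Theorems 3.1 and 3.3, part 2 from Theorems 3.5 and 4.6, and part 3 from Theorems 3.6 and 4.5. □

The range in part 2 is nonempty exactly when $(1-\tau)(1-t)r<e^*$. For fixed $r$, this holds when $t$ is close to $1$. For fixed $r$ and $t$, it holds when $\tau$ is close to $1$.

The original problem of Bellare et al. [2013] promises no precision margin. There the black-box cannot support any constant guarantee with sublinearly many labels.

**COROLLARY 4.8.** *Fix $\tau\in(0,1)$ and $0<\rho<r<1$. Suppose that, whenever some feasible classifier has recall at least $r$, an algorithm returns a feasible classifier of recall at least $\rho$ with probability at least $2/3$. Then it needs $\Omega(n)$ labels on some instances with $d=3$ and $p=O(1)$, even with unlimited free calls to an exact black-box for Problem 2.*

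**PROOF.** Since $e_2\le(1-t)r$, we have $R_2\le r(1-t)/(1-r)$. Choose $t$ so close to $1$ that this is below $\rho$, and apply Theorem 4.5 with $p=p_0$. □

## 5. RELATED WORK

Earlier work bears on our results in three ways.

**Active learning under a precision constraint.** Arasu et al. [2010] study this objective for record matching under a monotonicity assumption. Bellare et al. [2013] replace that assumption by the black-box reduction examined here. Our results concern the recall of such reductions, and do not contradict their bound on the number of calls. Bennett et al. [2017] study active selection of a classifier under a precision constraint. Jain and Jamieson [2019] give instance-dependent label bounds for finding the best set in a general class subject to a false discovery constraint. These two works learn from labels alone. We measure the cost that remains once every class-weighted problem has been solved, and we know of no earlier determination of it.

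**Weighted sums and convex hulls.** The link between class-weighted loss and the ROC convex hull is classical [Provost and Fawcett 2001]. Weighted sums give bicriteria approximations for budgeted problems [Marathe et al. 1998; Halffmann et al. 2017], and can be used to optimize F-measures [Parambath et al. 2014]. Our derivation of $R_0$ is the precision-recall version of that standard argument. The new thresholds are $R_1$ and $R_2$. Reductions for constrained classification often output a random mixture of classifiers [Agarwal et al. 2018]. A mixture can attain any point of the hull in expectation, so our lower bounds depend on requiring one linear classifier, as Bellare et al. do.

**Geometry of linear classifiers.** Hiding a positive among points in convex position is a known obstacle to active learning [Dasgupta 2004], and our planar clusters use this idea. Our constructions add that the location stays hidden from every class-weighted optimum, with group sizes that match the algorithms. Lemma 3.4 is related to the halfspace containers of Braverman et al. [2021]. Their inner approximations are intersections of halfspaces, with error proportional to the size of the whole domain. We need single halfspaces and error proportional to $|g|$, which can be far smaller than $n$.

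## 6. CONCLUSION

For linear classifiers in fixed dimension $d\ge3$, one call to a class-weighted learner and a constant number of labels raise the guaranteed recall from $R_0$ to any value below $R_2$. Above $R_2$, no number of calls improves on random sampling by more than a constant factor in the worst case. If the label budget must be polynomial in $d$ and independent of $n$, the limit is $R_1$.

We have not determined the cost at exactly $\rho=R_1$ or $\rho=R_2$. Our bounds count labels rather than time, and our algorithms are not polynomial-time in $d$. The lower bounds do not cover free calls that weight individual pairs, or restricted noise models.
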